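\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Uball}{\mathbb B}
\newcommand{\SVI}{\mathtt{SVI}}
\newcommand{\Cmap}{\mathcal C}
\newcommand{\Fmap}{\mathcal F}
\newcommand{\Smap}{\mathcal S}
\newcommand{\thr}{\mathfrak t}
\newcommand{\impf}{{\rm s}}
\newcommand{\supp}{{\rm supp}\,}
\newcommand{\ball}[2]{{\rm B}\left[#1;#2\right]}
\newcommand{\dist}[2]{{\rm dist}\left(#1,#2\right)}
\newcommand{\exc}[2]{{\rm exc}\left(#1;#2\right)}

\begin{document}

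\title{On global implicit functions for nonconcave set-valued inclusions and the geometry of Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Global implicit function theorems for set-valued inclusions are established, in which concavity is replaced by a metric condition: the merit function is $\ell$-Lipschitz in the unknown and, away from the solutions, it can be both decreased and increased at rate $c$. Solutions depending continuously on the parameter exist as long as $\ell/c$ is below a threshold determined by the underlying Banach space. A space can be renormed so that its threshold exceeds $1$ if and only if it is superreflexive. For one-parameter problems, the threshold exceeds $1$ exactly in uniformly non-square spaces. The threshold of $L^q$, $2\le q<\infty$, equals $2^{1/q}$; the proof rests on a version of Clarkson's inequality for asymmetric distributions. In general the threshold depends on the number of parameters, and this happens already in $L^q$ for $3/2<q<2$. Applications include a nonlinear Bartle--Graves theorem and a dimension-free invertibility criterion.
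\end{abstract}

\noindent{\bf Keywords:} Set-valued inclusion, implicit function, covering mapping, superreflexivity, James constant, Clarkson inequality.

\section{Introduction}

Let $P$ be a topological space of parameters, let $\X$ be a real Banach space and let $\Y$ be a normed space. A set-valued mapping $\Fmap:P\times\X\rightrightarrows\Y$ and a cone-valued mapping $\Cmap:P\rightrightarrows\Y$ define the family of problems
$$
 \hbox{find $x\in\X$:}\qquad \Fmap(p,x)\subseteq\Cmap(p). \leqno(\SVI_p)
$$
This format covers robust cone constraints and ideal efficiency in vector optimization (see \cite{Uder19,Uder24}). For single-valued $\Fmap$ and $\Cmap(p)=\{0\}$ it reduces to an equation. The solution set $\Smap(p)$ of $(\SVI_p)$ consists of the zeros of the merit function
$$
 \nu(p,x)=\sup_{y\in\Fmap(p,x)}\dist{y}{\Cmap(p)}.
$$
A {\it global implicit function} is a continuous $\impf:P\to\X$ such that $\impf(p)\in\Smap(p)$ for every $p\in P$.

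Uderzo \cite{Uder24} obtained global implicit functions over paracompact spaces from two main assumptions. The first one, metric $C$-increase, allows one to decrease $\nu(p,\cdot)$ at a definite rate, and so yields solvability and an error bound. The second one, $C$-concavity, makes $\Smap(p)$ convex, so that Michael's selection theorem applies. Convexity plays a similar role for equations, through the values of the inverse mapping in \cite{Dont02} and through Clarke's Jacobian in \cite{ArIzZh20}. Something of this kind is needed, since covering properties alone do not produce continuous solutions (see \cite{ArMoZh22}).

The question addressed here is in which Banach spaces, and to what extent, metric information can take the place of convexity. Concavity has a simple metric consequence: wherever $\nu(p,\cdot)$ can be decreased at rate $c$, it can also be increased at rate $c$. Only this consequence will be retained, together with a Lipschitz constant $\ell$ for $\nu(p,\cdot)$. For equations defined by covering mappings the two rates come for free. The {\it threshold} $\thr(\X)\ge1$ is the infimum of the ratios $\ell/c$ for which a global implicit function over a paracompact space may fail to exist. The threshold $\thr_k(\X)$ is defined likewise, for parameter spaces of dimension at most $k$. The main results are as follows.

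\begin{itemize}
\item[(A)] $\thr(\X)>1$ whenever $\X$ is uniformly convex or uniformly smooth, and $\thr_1(\X)>1$ if and only if $\X$ is uniformly non-square. Consequently, $\X$ has an equivalent norm with threshold greater than $1$ if and only if it is superreflexive (Theorem \ref{thm:char}).

\item[(B)] For $2\le q<\infty$ one has $\thr(L^q)=2^{1/q}$. When $\ell/c=2^{1/q}$, a global implicit function may fail to exist already for $P=[0,1]$. For $1<q<2$ one has $\thr_1(L^q)=2^{1-1/q}$ (Theorem \ref{thm:Lq}).

\item[(C)] For $3/2<q<2$, every infinite-dimensional $L^q$ satisfies $\thr(L^q)<\thr_1(L^q)$. For every $k\ge1$ there is a finite-dimensional space with $\thr_k(\X)>1=\thr_{k+1}(\X)$ (Theorem \ref{thm:dim}).
\end{itemize}
For $1<q<2$ the exact value of $\thr(L^q)$ is not determined here, although $\thr(L^q)-1$ is shown to be of order $q-1$. An isometric description of the spaces with $\thr(\X)>1$ is also left open.

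Some ideas behind the approach have precedents. The successive approximation by partitions of unity is modelled on Michael's theorem on paraconvex sets \cite{Mich59}. In contrast with that theorem, convex combinations are replaced here by other centres, which is what leads to the constant in (B). The midpoint argument used for one-parameter problems is in the spirit of the injectivity theorems of John \cite{John69} and Gevirtz \cite{Gevi82}, which concern local homeomorphisms. Rong and Xu \cite{RonXu12,Xu12} constructed continuous retractions onto the fibres of proper mappings whose Lipschitz and covering constants are very close to each other. They work on finite-dimensional Alexandrov spaces, a class containing no non-Euclidean normed space. Sharp moment inequalities in $L^q$ of a related kind are studied in \cite{CoxKem83,NaoOle20}.

The paper is organized as follows. Section \ref{Sect:2} specifies the class of problems and collects the needed tools. Section \ref{Sect:3} introduces a geometric constant of Banach spaces and estimates it. Section \ref{Sect:4} contains the implicit function theorems, the counterexamples and the proofs of (A)--(C). Section \ref{Sect:5} presents applications to covering mappings.

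As for the notation, $\Uball$ is the closed unit ball of $\X$ and $\X^*$ is the dual space. For subsets $A,A'$ of a normed space, $\ball{A}{r}=\{x:\dist{x}{A}\le r\}$ and $\exc{A}{A'}=\sup_{a\in A}\dist{a}{A'}$. The symbols $[\varphi\le0]$ and $[\varphi>0]$ denote level sets of a function $\varphi$, and $t^+=\max\{t,0\}$. The standard simplex in $\R^{k+1}$ is $\Delta_k$. By $L^q$ is meant any real Lebesgue space of dimension at least $2$, and $q'=q/(q-1)$. Paracompact spaces are Hausdorff and $\dim P$ is the covering dimension. The abbreviations l.s.c.\ and u.s.c.\ refer to lower and upper semicontinuity.

\section{Preliminaries}\label{Sect:2}

The following assumptions are in force in all the sections:
\begin{itemize}
\item[$(\mathfrak A_0)$] $\X$ is a real Banach space of dimension at least $2$;
\item[$(\mathfrak A_1)$] each $\Cmap(p)$ is a closed convex cone, possibly $\{0\}$;
\item[$(\mathfrak A_2)$] $\Fmap$ has nonempty values and $\nu(p,x)=\exc{\Fmap(p,x)}{\Cmap(p)}$ is finite.
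\end{itemize}
The {\it descent rate} and the {\it ascent rate} of $\varphi:\X\to\R$ at $x$ are, respectively,
$$
 \limsup_{u\to x}\frac{\varphi(x)-\varphi(u)}{\|u-x\|}
 \qquad\hbox{and}\qquad
 \limsup_{u\to x}\frac{\varphi(u)-\varphi(x)}{\|u-x\|}.
$$

\begin{definition}[{\bf Type and thresholds}]\label{def:type}
Let $0<c\le\ell$. A family $(\SVI_p)$ is {\it of type $(c,\ell)$} if:
\begin{itemize}
\item[(i)] $\nu(\cdot,x)$ is u.s.c.\ on $P$, for every $x\in\X$;
\item[(ii)] $\nu(p,\cdot)$ is $\ell$-Lipschitz on $\X$, for every $p\in P$;
\item[(iii)] the descent and ascent rates of $\nu(p,\cdot)$ are at least $c$ at every $x\notin\Smap(p)$.
\end{itemize}
The {\it threshold} $\thr(\X)$ is the infimum of $\ell/c$ over all families of type $(c,\ell)$, with $P$ paracompact and $\Y$ arbitrary, that have no global implicit function. The further restriction $\dim P\le k$ defines $\thr_k(\X)$.
\end{definition}

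Clearly $1\le\thr(\X)\le\dots\le\thr_2(\X)\le\thr_1(\X)$.

Condition (i) holds if $\Cmap\equiv C$ and $\Fmap(\cdot,x)$ is Hausdorff $C$-u.s.c.\ (see \cite[Section 2]{Uder24}). Condition (ii) holds if $\Fmap(p,\cdot)$ is $\ell$-Lipschitz for the Hausdorff distance. The next examples show how (iii) follows from properties of the data.

\begin{example}[Metric increase and decrease]\label{ex:incr}
Fix $p$, omit it from the notation, and let $\nu$ be continuous with $\nu(x)>0$. According to \cite{Uder19,Uder24}, $\Fmap$ is metrically $C$-increasing at $x$ with constant $1+c$ if for all small $r>0$ there is $u\in\ball{x}{r}$ with
\begin{equation}\label{eq:incr}
 \ball{\Fmap(u)}{(1+c)r}\subseteq\ball{\Fmap(x)+C}{r}.
\end{equation}
One has $\exc{\ball{A}{t}}{C}=\exc{A}{C}+t$ whenever $\exc{A}{C}>0$ (see \cite[Lemma 2.2]{Uder19}). Hence, for small $r$, (\ref{eq:incr}) gives $\nu(u)\le\nu(x)-cr$, so the descent rate is at least $c$. In the same way, inclusion (\ref{eq:incr}) with $\Fmap(u)$ and $\Fmap(x)$ interchanged gives an ascent rate of at least $c$. For single-valued mappings this reversed inclusion is the $C$-decrease property of \cite{Uder24}. It is not needed if $\Fmap$ is $C$-concave, for then $\nu$ is convex and $\nu(2x-u)-\nu(x)\ge\nu(x)-\nu(u)$.
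\end{example}

\begin{example}[Covering mappings]\label{ex:cov}
A mapping $g:\X\to\Y$ is {\it $c$-covering} if $\ball{g(x)}{cr}\subseteq g(\ball{x}{r})$ for all $x\in\X$ and $r>0$. Let $f:P\times\X\to\Y$ be continuous in $p$, and $\ell$-Lipschitz and $c$-covering in $x$. Then the equations $f(p,x)=0$ form a family of type $(c,\ell)$. Indeed, $\nu=\|f\|$, and a step of length at most $r$ suffices to move $f(p,x)$ radially by $cr$, in either direction.
\end{example}

\begin{lemma}\label{lem:eke}
Let $(\SVI_p)$ be of type $(c,\ell)$. Then $\Smap$ is l.s.c.\ with nonempty closed values, and for every $p\in P$
\begin{align}
 \dist{x}{\Smap(p)}&\le\nu(p,x)/c, &&\forall x\in\X, \label{eq:down}\\
 \sup_{u\in\ball{x}{r}}\nu(p,u)&\ge\nu(p,x)+cr, &&\forall x\notin\Smap(p),\ \forall r>0. \label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
Put $\varphi=\nu(p,\cdot)$ and fix $\kappa\in(0,c)$. Ekeland's principle provides $v\in\X$ with $\varphi(v)+\kappa\|v-x\|\le\varphi(x)$ and $\varphi\ge\varphi(v)-\kappa\|\cdot-v\|$. The descent rate at $v$ is at most $\kappa$, so $v\in\Smap(p)$. Letting $\kappa\to c$ gives (\ref{eq:down}).

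Now let $\varphi(x)>0$. The same principle, applied to the bounded function $-\varphi$ on $\ball{x}{r}$, provides $v$ in this ball with $\varphi(v)\ge\varphi(x)+\kappa\|v-x\|$ and $\varphi\le\varphi(v)+\kappa\|\cdot-v\|$ on the ball. As $\varphi(v)>0$, the ascent rate at $v$ exceeds $\kappa$, so $v$ is not an interior point. Thus $\|v-x\|=r$, and (\ref{eq:up}) follows.

Each $\Smap(p)$ is closed by continuity of $\varphi$. If $x\in\Smap(p_0)$, then $\nu(p,x)\to0$ as $p\to p_0$. Hence $\Smap$ is l.s.c.\ by (\ref{eq:down}).
\end{proof}

The modulus of convexity of $\X$, its James constant and the distortion of $\ell^1_2$ in $\X$ are
\begin{align*}
 \delta_\X(\epsilon)&=\inf\{1-\|u+w\|/2:\ u,w\in\Uball,\ \|u-w\|\ge\epsilon\},\\
 J(\X)&=\sup\big\{\min\{\|u+w\|,\|u-w\|\}:\ u,w\in\Uball\big\},\\
 D(\X)&=\inf\{d:\ \exists u,w\in\Uball \hbox{ with } |s|+|t|\le d\|su+tw\|\ \ \forall s,t\in\R\}.
\end{align*}
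The space is {\it uniformly non-square} if $J(\X)<2$. The following known facts will be used.
\begin{itemize}
\item[$(\mathfrak P_1)$] Uniformly non-square spaces are superreflexive, and superreflexive spaces admit an equivalent uniformly convex norm \cite{Enfl72,Jame64,Jame72}.

\item[$(\mathfrak P_2)$] For $1<q<\infty$, Clarkson's inequalities \cite{Clar36} give $J(L^q)\le2^{1/\min\{q,q'\}}$. For $1<q\le2$ one has $\delta_{L^q}(\epsilon)\ge(q-1)\epsilon^2/8$ (see \cite{BaCaLi94}).

\item[$(\mathfrak P_3)$] Every open cover of a paracompact space $P$ has a locally finite subordinate partition of unity. If $\dim P\le k$, it can be chosen with at most $k+1$ members nonzero at each point. Moreover, $F_\sigma$ subsets of $P$ are paracompact (see \cite{Enge89}).

\item[$(\mathfrak P_4)$] Let $P$ be paracompact with $\dim P\le1$, and let $\Smap:P\rightrightarrows\X$ be l.s.c.\ with nonempty closed values. Suppose that, for some $M$, any two points $a,b$ of any $\Smap(p)$ are joined by a path in $\Smap(p)\cap\ball{a}{M\|a-b\|}$. Then $\Smap$ has a continuous selection. This is a special case of \cite[Theorem 1.2]{Mich56}.
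\end{itemize}

\section{Centres of finite sets in Banach spaces}\label{Sect:3}

Inequality (\ref{eq:up}) suggests a way of merging several solutions into one approximate solution. If every point of a ball is fairly close to one of the given solutions, then $\nu$ is not too large on that ball, and hence it is small at its centre. The next definition isolates the geometric property involved.

A {\it weight} is a function $\theta:\Uball\to[0,1]$ such that $\supp\theta=[\theta>0]$ is finite and $\sum_w\theta(w)=1$. Its mean is $\bar\theta=\sum_w\theta(w)w$.

\begin{definition}[{\bf Centre rule}]\label{def:rule}
A {\it centre rule with constant $\Gamma$} assigns to each weight $\theta$ a point $Z(\theta)\in\X$, in such a way that:
\begin{itemize}
\item[(i)] for each finite $W\subseteq\Uball$, $Z$ is continuous on the simplex of weights supported in $W$;
\item[(ii)] $\ball{Z(\theta)}{1}\subseteq\bigcup_{w\in\supp\theta}\ball{w}{\Gamma}$.
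\end{itemize}
The infimum of such constants is denoted by $\Gamma(\X)$. If only weights with at most $k+1$ points in their support are considered, it is denoted by $\Gamma_k(\X)$.
\end{definition}

Property (ii) implies $\Gamma\ge1$ and $\|Z(\theta)\|\le\Gamma$. The rule $Z\equiv0$ has constant $2$, and any improvement on this value will produce an implicit function theorem.

\begin{proposition}\label{pro:unif}
Let $\lambda=\delta_\X(1/2)$ or $\lambda=\frac12\delta_{\X^*}(1/4)$. Then $\Gamma(\X)\le2-\lambda/2$. In particular, $\Gamma(\X)<2$ if $\X$ is uniformly convex or uniformly smooth.
\end{proposition}

\begin{proof}
One can assume $\lambda>0$. Note that a modulus of convexity never exceeds $\epsilon/2$. Let us show that, for $u,w\in\Uball$,
\begin{equation}\label{eq:anti}
 \|u-w\|>2-2\lambda\quad\Longrightarrow\quad\|u+\lambda w\|\le1-\lambda/2.
\end{equation}
With the first choice of $\lambda$, the premise gives $\|u+w\|<1/2$, and it suffices to write $u+\lambda w=(1-\lambda)u+\lambda(u+w)$.

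With the second choice one has $\lambda\le1/16$. Let $\gamma,\gamma'\in\X^*$ be unit functionals norming $u-w$ and $u+\lambda w$, respectively. If (\ref{eq:anti}) failed, then
$$
 \gamma(u)>1-2\lambda,\quad \gamma(w)<-1+2\lambda,\quad
 \gamma'(u)>1-2\lambda,\quad \gamma'(w)>-1/2.
$$
Hence $\|\gamma-\gamma'\|\ge1/4$ and $\|\gamma+\gamma'\|/2>1-\delta_{\X^*}(1/4)$, which is impossible.

Set $Z(\theta)=\lambda\bar\theta$ and take $u\in\Uball$. If $\|u-w\|\le2-2\lambda$ for some $w\in\supp\theta$, then $\|Z(\theta)+u-w\|\le2-\lambda$. Otherwise (\ref{eq:anti}) and convexity give $\|Z(\theta)+u\|\le1-\lambda/2$, so $\|Z(\theta)+u-w\|\le2-\lambda/2$ for every $w\in\supp\theta$. The last assertion follows because the dual of a uniformly smooth space is uniformly convex.
\end{proof}

The sharp estimate in $L^q$ uses a nonlinear centre. Its construction relies on the following numerical inequality.

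\begin{lemma}\label{lem:two}
Let $q\ge2$, $a,b>0$, and $s,t\ge0$ with $s+t\ge a^2+b^2$. Then, for every $w\in\R$,
$$
 b^q|w+a^2|^q+a^q|w-b^2|^q\le2^{q-2}\left[(a^q+b^q)|w|^q+b^qs^q+a^qt^q\right].
$$
\end{lemma}

\begin{proof}
The power means $M_r=((a^r+b^r)/2)^{1/r}$ are nondecreasing in $r$. The matrix
$$
 T=\begin{pmatrix} b&a\\ a&-b\end{pmatrix}
$$
has norm $\sqrt2M_2$ on complex $\ell^2_2$ and norm $2M_1\le2M_2$ on complex $\ell^\infty_2$. By the Riesz--Thorin theorem, its norm on $\ell^q_2$ is at most $2^{1-1/q}M_2$. Since $T$ maps $(w,ab)$ to $(b(w+a^2),a(w-b^2))$, the left side of the asserted inequality does not exceed
$$
 2^{q-2}\left[2M_2^q|w|^q+2M_2^q(ab)^q\right].
$$
For the first term, use $2M_2^q\le2M_q^q=a^q+b^q$. For the second one, H\"older's inequality and $M_{q'}\le M_2$ give
$$
 2M_2^2ab\le a(bs)+b(at)\le2^{1/q'}M_2\,(b^qs^q+a^qt^q)^{1/q},
$$
whence $2M_2^q(ab)^q\le b^qs^q+a^qt^q$.
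\end{proof}

\begin{theorem}[{\bf Clarkson inequality for asymmetric distributions}]\label{thm:clark}
Let $\X=L^q$, with $2\le q<\infty$. There is a mapping $Z$ satisfying Definition \ref{def:rule}(i) such that, for every weight $\theta$ and every $u\in L^q$,
\begin{equation}\label{eq:clark}
 \sum_w\theta(w)\|Z(\theta)+u-w\|^q\le2^{q-2}\Big(\|u\|^q+\sum_w\theta(w)\|w\|^q\Big).
\end{equation}
Consequently, $\Gamma(L^q)\le2^{1-1/q}$.
\end{theorem}

\begin{proof}
If $q=2$, take $Z(\theta)=\bar\theta$ and expand the squares. So let $q>2$ and put $K=2^{q-2}>1$.

\smallskip
\noindent{\sc step 1:} a centre on the real line. Given $w_0,\dots,w_n\in\R$ and $(\theta_0,\dots,\theta_n)\in\Delta_n$, define $\Psi(y)=\sum_i\theta_i|y-w_i|^q$ and
$$
 A(z)=\sup_{y\ge0}\left[\Psi(y)-K((y-z)^+)^q\right],\qquad
 B(z)=\sup_{y\le0}\left[\Psi(y)-K((z-y)^+)^q\right].
$$
As $K>1$, each bracket tends to $-\infty$ at the infinite end of its half-line, locally uniformly in $z$ and in the data $(w_i,\theta_i)$. Thus the suprema are attained and depend continuously on all these variables.

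The function $A$ is nondecreasing and $B$ is nonincreasing. Evaluation at a maximizer shows that $A$ is strictly increasing on $(-\infty,0]$ and $B$ is strictly decreasing on $[0,+\infty)$. Hence $A-B$ is strictly increasing on $\R$. For $z\ge0$ one has $A(z)-B(z)\ge\Psi(z)-B(0)$, so $A-B$ tends to $+\infty$ at $+\infty$. Symmetrically, it tends to $-\infty$ at $-\infty$. Therefore $A-B$ has a unique zero $\zeta$. By strict monotonicity, $\zeta$ is a continuous function of the data, on which it depends only through $\Psi$.

\smallskip
\noindent{\sc step 2:} for every $z\in\R$,
\begin{equation}\label{eq:minAB}
 \min\{A(z),B(z)\}\le K\Psi(0).
\end{equation}
Let $b^2$ and $-a^2$, with $a,b\ge0$, be maximizers for $A(z)$ and $B(z)$, respectively. If one of them is $0$, the corresponding supremum is at most $\Psi(0)$. Otherwise set $s=(z+a^2)^+$ and $t=(b^2-z)^+$, so that $s+t\ge a^2+b^2$. Applying Lemma \ref{lem:two} to each $w_i$ and averaging, one finds
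$$
 b^qB(z)+a^qA(z)=b^q[\Psi(-a^2)-Ks^q]+a^q[\Psi(b^2)-Kt^q]\le(a^q+b^q)K\Psi(0).
$$
This proves (\ref{eq:minAB}).

Since $A(\zeta)=B(\zeta)$, both values are at most $K\Psi(0)$. Thus
\begin{equation}\label{eq:scalar}
 \Psi(y)\le K\left(|y-\zeta|^q+\Psi(0)\right),\quad\forall y\in\R.
\end{equation}
In particular, by Minkowski's inequality,
\begin{equation}\label{eq:dom}
 |\zeta|\le\Psi(\zeta)^{1/q}+\Psi(0)^{1/q}\le3\Psi(0)^{1/q}\le3\max_i|w_i|.
\end{equation}

\smallskip
\noindent{\sc step 3:} passage to $L^q$. For a weight $\theta$ supported in $\{w_0,\dots,w_n\}\subset L^q$, let $Z(\theta)(\omega)$ be the number $\zeta$ associated with the data $(w_i(\omega),\theta(w_i))$. Points of zero weight do not affect this definition. The function $Z(\theta)$ is measurable, by continuity of $\zeta$. By (\ref{eq:dom}) and dominated convergence, it belongs to $L^q$ and depends continuously on $\theta$ in the required sense. Integrating (\ref{eq:scalar}) with $y=Z(\theta)(\omega)+u(\omega)$ gives (\ref{eq:clark}).

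Finally, for $u\in\Uball$ the right side of (\ref{eq:clark}) is at most $2^{q-1}$. Hence $\|Z(\theta)+u-w\|\le2^{1-1/q}$ for some $w\in\supp\theta$.
\end{proof}

\begin{remark}
For equal weights at $\pm w$ one has $Z(\theta)=0$, and (\ref{eq:clark}) is Clarkson's inequality. For $q>2$, neither of the two usual centres satisfies (\ref{eq:scalar}). Indeed, give the points $\pm1$ the weights $\frac12\pm\eta$. Testing (\ref{eq:scalar}) at $y=\pm1$ shows that a centre in $[-1,1]$ must equal $4\eta/q+O(\eta^2)$. The mean is $2\eta$, while the minimizer of $\Psi$ is $2\eta/(q-1)+O(\eta^2)$.
\end{remark}

\section{Nonlocal implicit function theorems}\label{Sect:4}

\subsection{Sufficient conditions}

\begin{theorem}[{\bf Global implicit function}]\label{thm:main}
Given a family $(\SVI_p)$, suppose that:
\begin{itemize}
\item[(i)] $P$ is paracompact;
\item[(ii)] the family is of type $(c,\ell)$;
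\item[(iii)] $\eta:=2c-\ell\,\Gamma(\X)>0$.
\end{itemize}
Then a global implicit function $\impf$ exists. If $x_0:P\to\X$ and $\psi:P\to[0,+\infty)$ are continuous and $\nu(p,x_0(p))\le\psi(p)$ on $P$, then $\impf$ can be chosen so that
\begin{equation}\label{eq:erbo}
 \|\impf(p)-x_0(p)\|\le\frac8\eta\,\psi(p),\quad\forall p\in P.
\end{equation}
\end{theorem}

\begin{proof}
Fix a centre rule $Z$ whose constant $\Gamma$ satisfies $\ell\Gamma\le2c-3\eta/4$. Then $\|Z\|\le\Gamma<2$. As $\eta\le c$, the number $\sigma=1-\eta/(2c)$ lies in $[1/2,1)$.

\smallskip
\noindent{\sc step 1.} Let $x:P\to\X$ and $\rho:P\to(0,+\infty)$ be continuous, with $\nu(p,x(p))<c\rho(p)$ on $P$. Let us construct a continuous $\hat x:P\to\X$ such that
\begin{equation}\label{eq:step}
 \|\hat x(p)-x(p)\|\le2\rho(p),\qquad \nu(p,\hat x(p))<c\,\sigma\rho(p),\quad\forall p\in P.
\end{equation}
For $w\in\Uball$ put
$$
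 V_w=\left\{p\in P:\ \nu(p,x(p)+\rho(p)w)<\eta\rho(p)/4\right\}.
$$
Conditions (i) and (ii) of Definition \ref{def:type} make $\nu$ jointly u.s.c., so $V_w$ is open. These sets cover $P$, because $\dist{x(p)}{\Smap(p)}<\rho(p)$ by (\ref{eq:down}). Take a locally finite partition of unity $\{p\mapsto\theta_p(w)\}_{w\in\Uball}$ such that $\theta_p(w)>0$ implies $p\in V_w$, and define
$$
 \hat x(p)=x(p)+\rho(p)Z(\theta_p).
$$
This mapping is continuous by local finiteness, and it satisfies the first inequality in (\ref{eq:step}).

The second inequality needs a proof only if $\hat x(p)\notin\Smap(p)$. By Definition \ref{def:rule}(ii), each point of $\ball{\hat x(p)}{\rho(p)}$ lies within distance $\Gamma\rho(p)$ of one of the finitely many points $x(p)+\rho(p)w$, $w\in\supp\theta_p$. Hence (\ref{eq:up}) gives
$$
 \nu(p,\hat x(p))+c\rho(p)\le\sup_{\ball{\hat x(p)}{\rho(p)}}\nu(p,\cdot)
 <\Big(\frac\eta4+\ell\Gamma\Big)\rho(p)\le\Big(2c-\frac\eta2\Big)\rho(p),
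$$
as required.

\smallskip
\noindent{\sc step 2.} Suppose first that $\psi>0$ on $P$. Apply Step 1 repeatedly, starting from $x_0$, with the radii $\rho_n=2\sigma^n\psi/c$. This yields continuous mappings $x_n$ with $\|x_{n+1}-x_n\|\le2\rho_n$ and $\nu(p,x_n(p))<c\rho_n(p)$. They converge locally uniformly to a continuous $\impf$ with $\nu(p,\impf(p))=0$, and
$$
 \|\impf-x_0\|\le\frac{4\psi}{c(1-\sigma)}=\frac{8\psi}{\eta}.
$$
For a general $\psi$, apply this on the open $F_\sigma$ set $[\psi>0]$, which is paracompact, and set $\impf=x_0$ elsewhere. At the zeros of $\psi$ one has $x_0(p)\in\Smap(p)$, and continuity there follows from (\ref{eq:erbo}).

It remains to note that a pair $(x_0,\psi)$ always exists. Take $x_0\equiv0$ and $\psi=\sum_{n\ge1}n\pi_n$, where $\{\pi_n\}$ is a locally finite partition of unity subordinate to the open sets $\{p:\nu(p,0)<n\}$.
\end{proof}

\begin{remark}\label{rem:k}
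The function $\psi$ just constructed is positive. If $\dim P\le k$, then by $(\mathfrak P_3)$ the weights $\theta_p$ can be chosen with at most $k+1$ points in their support. So the existence assertion holds with $\Gamma_k(\X)$ in place of $\Gamma(\X)$, and
$$
 \thr(\X)\ge2/\Gamma(\X),\qquad \thr_k(\X)\ge2/\Gamma_k(\X).
$$
\end{remark}

Theorem \ref{thm:main} does not contain the theorem of \cite{Uder24}, which needs no Lipschitz condition when the data are concave. It will be seen below that, without concavity, a bound on $\ell/c$ cannot be avoided in any space. For one-parameter problems the relevant constant is a classical one.

\begin{theorem}[{\bf One-parameter problems}]\label{thm:one}
Let $(\SVI_p)$ be of type $(c,\ell)$, with $\ell J(\X)<2c$. Then every $\Smap(p)$ is path connected. If $P$ is paracompact and $\dim P\le1$, a global implicit function exists.
\end{theorem}

\begin{proof}
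Write $J=J(\X)\ge1$ and fix $\sigma\in(\ell J/(2c),1)$. Take distinct $a,b\in\Smap(p)$, and put $z=(a+b)/2$ and $r=\|a-b\|/2$. Each point of $\ball{z}{r}$ lies within distance $Jr$ of $a$ or of $b$. So (\ref{eq:up}) implies $\nu(p,z)\le(\ell J-c)r$, and (\ref{eq:down}) provides $m\in\Smap(p)$ with $\|m-z\|\le(2\sigma-1)r$. Thus
$$
 \max\{\|m-a\|,\|m-b\|\}\le\sigma\|a-b\|.
$$
By repeated insertion of such points, assign a point of $\Smap(p)$ to every dyadic number in $[0,1]$, so that consecutive points of generation $n$ are at most $\sigma^n\|a-b\|$ apart. The piecewise affine interpolants $g_n$ satisfy $\|g_{n+1}-g_n\|_\infty\le\sigma^{n+1}\|a-b\|$. They converge uniformly to a path from $a$ to $b$ in $\ball{a}{\|a-b\|/(1-\sigma)}$. This path lies in the closed set $\Smap(p)$, because its dyadic values do. Lemma \ref{lem:eke} and $(\mathfrak P_4)$ complete the proof.
\end{proof}

\subsection{Necessary conditions and exact thresholds}

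All the upper estimates come from a single construction.

\begin{proposition}[{\bf Obstruction}]\label{pro:obs}
Let $\alpha_i,\beta_i\in\X^*$ and $u_i,w_i\in\Uball$, $i=0,\dots,k$. Suppose that, for all $i,j$:
\begin{itemize}
\item[(i)] $\alpha_0+\dots+\alpha_k=\beta_0+\dots+\beta_k=0$;
\item[(ii)] $\alpha_i(u_i)=\beta_i(w_i)=1$ and $\alpha_i(w_j)=\beta_i(u_j)=0$;
\item[(iii)] $\|\alpha_i-\beta_j\|\le\ell$.
\end{itemize}
Then some family of type $(1,\ell)$ over $P=\Delta_k$ has no global implicit function. In particular, $\thr_k(\X)\le\ell$.
\end{proposition}

\begin{proof}
With the convention $1/0=+\infty$, define
$$
 f(p,x)=\max_i\alpha_i(x)+\min_j\Big(\frac1{p_j}-\beta_j(x)\Big),\qquad p\in\Delta_k,\ x\in\X.
$$
This function is finite and continuous. It equals $\max_i\min_j[(\alpha_i-\beta_j)(x)+1/p_j]$, so it is $\ell$-Lipschitz in $x$. If $i$ attains the maximum and $j$ attains the minimum in the definition of $f(p,x)$, then (ii) gives
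\begin{equation}\label{eq:rays}
 f(p,x+ru_i)\ge f(p,x)+r,\qquad f(p,x+rw_j)\le f(p,x)-r,\quad\forall r>0.
\end{equation}
Take $\Y=\R$, $\Cmap\equiv[0,+\infty)$ and $\Fmap=\{-f\}$. Then $\nu=f^+$, and the family is of type $(1,\ell)$.

Suppose that $\impf$ is continuous and $f(p,\impf(p))\le0$ on $\Delta_k$. By (i) one has $\max_i\alpha_i\ge0$. So for each $p$ there is $j$ with $p_j>0$ and $\beta_j(\impf(p))\ge1/p_j\ge1$. By the Knaster--Kuratowski--Mazurkiewicz lemma, the closed sets $\{p:\beta_j(\impf(p))\ge1\}$, $j=0,\dots,k$, have a common point. This contradicts $\sum_j\beta_j=0$.
\end{proof}

\begin{remark}\label{rem:narrow}
By (\ref{eq:rays}), the above $\Fmap$ satisfies both inclusions of Example \ref{ex:incr} with $c=1$. Besides, $f(p,\cdot)$ is $1$-covering, and the equation $f(p,x)=0$ has no global implicit function either. Thus all the upper estimates below remain valid if only the problems of Example \ref{ex:incr}, or only those of Example \ref{ex:cov}, are admitted.
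\end{remark}

\begin{theorem}[{\bf Spaces with a nontrivial threshold}]\label{thm:char}
Every Banach space $\X$ satisfies
\begin{equation}\label{eq:JD}
 \frac2{J(\X)}\le\thr_1(\X)\le D(\X).
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] $\thr_1(\X)>1$ if and only if $\X$ is uniformly non-square;
\item[(ii)] $\thr(\X)>1$ if $\X$ is uniformly convex or uniformly smooth;
\item[(iii)] $\X$ has an equivalent norm with $\thr>1$ if and only if it is superreflexive.
\end{itemize}
\end{theorem}

\begin{proof}
The lower estimate is Theorem \ref{thm:one}. Let $u,w,d$ be as in the definition of $D(\X)$. By the Hahn--Banach theorem there are $\gamma_\pm\in\X^*$ of norm at most $d$, with $\gamma_\pm(u)=1$ and $\gamma_\pm(w)=\pm1$. Put
\begin{equation}\label{eq:alphabeta}
 \alpha=(\gamma_++\gamma_-)/2,\qquad \beta=(\gamma_+-\gamma_-)/2.
\end{equation}
The functionals $\pm\alpha$, $\pm\beta$ and the vectors $\pm u$, $\pm w$ fulfil the hypotheses of Proposition \ref{pro:obs} with $k=1$ and $\ell=d$. This proves (\ref{eq:JD}).

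(i) If $J(\X)<2$, use (\ref{eq:JD}). If $J(\X)=2$, then for every $\epsilon\in(0,1)$ there are $u,w\in\Uball$ with $\|u\pm w\|>2-\epsilon$. Functionals norming $u\pm w$ show that $\|su+tw\|\ge(1-\epsilon)(|s|+|t|)$. Hence $D(\X)=1$.

(ii) Combine Proposition \ref{pro:unif} with Theorem \ref{thm:main}.

(iii) As $\thr\le\thr_1$, this follows from (i), (ii) and $(\mathfrak P_1)$.
\end{proof}

\begin{theorem}[{\bf Thresholds of Lebesgue spaces}]\label{thm:Lq}
\mbox{}
\begin{itemize}
\item[(i)] If $2\le q<\infty$, then $\thr(L^q)=\thr_k(L^q)=2^{1/q}$ for every $k\ge1$.
\item[(ii)] If $1<q<2$, then $1+\dfrac{q-1}{128}\le\thr(L^q)\le\thr_1(L^q)=2^{1-1/q}$.
\end{itemize}
In both cases some family over $P=[0,1]$ with $\ell/c=\thr_1(L^q)$ has no global implicit function.
\end{theorem}

\begin{proof}
Let $e_1,e_2\in L^q$ be disjointly supported unit vectors. The pair $2^{-1/q}(e_1\pm e_2)$ is admissible in the definition of $D(L^q)$ with $d=2^{1/q}$. The pair $e_1,e_2$ is admissible with $d=2^{1-1/q}$. The proof of (\ref{eq:JD}) then gives the upper estimates and the last assertion.

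The lower estimate in (i) follows from Theorems \ref{thm:clark} and \ref{thm:main}. In (ii), the lower estimate for $\thr_1$ follows from (\ref{eq:JD}) and $(\mathfrak P_2)$. Finally, Proposition \ref{pro:unif} and Theorem \ref{thm:main} give $\thr(L^q)\ge1+\lambda/4$, where $\lambda=\delta_{L^q}(1/2)\ge(q-1)/32$.
\end{proof}

\subsection{Dependence on the number of parameters}

Theorem \ref{thm:Lq}(i) might suggest that the worst obstruction always occurs over an interval. This is not so.

\begin{theorem}\label{thm:dim}
\mbox{}
\begin{itemize}
\item[(i)] If $3/2<q<2$ and $L^q$ is infinite-dimensional, then $\thr_k(L^q)<\thr_1(L^q)$ for all large $k$.
\item[(ii)] For every $k\ge1$ there is a normed space $\X$ of dimension $2k+2$ such that $\thr_k(\X)>1=\thr_{k+1}(\X)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $r=q'\in(2,3)$. The argument exploits the failure, in this range, of the inequality $\mathbb E|\xi+\xi'|^r\ge2\,\mathbb E|\xi|^r$ for independent copies of a centred random variable (cf.\ \cite{CoxKem83}).

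Give $I=\{0,\dots,k\}$ the uniform probability and put $t=1/(k+1)$. An infinite-dimensional $L^q$ contains an isometric copy of $L^q(I\times I)$ which is the range of a norm-one projection. So it suffices to produce the data of Proposition \ref{pro:obs} in $L^q(I\times I)$. The functions $h_i=\mathbf 1_{\{i\}}-t$ on $I$ have mean zero, sum zero and a common norm $H$ in $L^r(I)$. Define
$$
 \alpha_i(m,n)=h_i(m)/H,\qquad\beta_i(m,n)=-h_i(n)/H,\qquad(m,n)\in I\times I.
$$
Let $u_i$ and $w_i$ be the unit vectors norming $\alpha_i$ and $\beta_i$. They depend only on $m$ and only on $n$, respectively. Thus hypotheses (i) and (ii) of Proposition \ref{pro:obs} hold. Since $r>2$, as $t\to0$ one has
\begin{align*}
 H^r&=t(1-t)^r+(1-t)t^r=t-rt^2+o(t^2),\\
 H^r\|\alpha_i-\beta_j\|^r&=t^2(2-2t)^r+2t(1-t)(1-2t)^r+(1-t)^2(2t)^r\\
 &=2H^r+(2^r-2-2r)t^2+o(t^2).
\end{align*}
The convex function $r\mapsto2^r-2-2r$ is negative at $2$ and vanishes at $3$, so it is negative on $(2,3)$. For large $k$ it follows that $\|\alpha_i-\beta_j\|<2^{1/r}=\thr_1(L^q)$ for all $i,j$.

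\smallskip
(ii) Let $E$ be the space $\R^{k+1}$ with the Euclidean norm $|\cdot|$. Let $e_0,\dots,e_{k+1}$ be unit vectors forming a regular simplex centred at $0$. No two of them are opposite, and $0$ is not a convex combination of $k+1$ of them. On $E\times E$ define $\alpha_i(x,y)=\langle e_i,x\rangle$, $\beta_i(x,y)=\langle e_i,y\rangle$ and the norms
$$
 N_1(x,y)=|x|+|y|,\qquad
 N_2(x,y)=\max\Big\{\sqrt{|x|^2+|y|^2},\ \max_{i,j}|(\alpha_i-\beta_j)(x,y)|\Big\}.
$$
For $\epsilon\in(0,1)$, let $\X_\epsilon$ be $E\times E$ with the norm $(1-\epsilon)N_1+\epsilon N_2$. In this space $(e_i,0)$ and $(0,e_i)$ are unit vectors, and $\|\alpha_i-\beta_j\|\le1$. Hence $\thr_{k+1}(\X_\epsilon)=1$ by Proposition \ref{pro:obs}.

By Remark \ref{rem:k}, it suffices to show that for small $\epsilon$ the rule $Z(\theta)=\epsilon^2\bar\theta$ gives $\Gamma_k(\X_\epsilon)\le2-\epsilon^3$. Suppose that this fails along a sequence $\epsilon\to0$. List the support of an offending weight as $-v_0,\dots,-v_k$, with repetitions if needed. Then $v_0,\dots,v_k$ lie in the unit ball of $\X_\epsilon$, and there are a point $u$ in that ball, a convex combination $\bar v=\sum_j\theta_jv_j$ and unit functionals $\gamma_j$ with
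$$
 \gamma_j(u+v_j-\epsilon^2\bar v)>2-\epsilon^3,\qquad j=0,\dots,k.
$$
It follows that $\gamma_j(\bar v)<\epsilon$ and $\gamma_j(u+v_j)>2-2\epsilon^2$. The latter inequality forces $N_2(u)+N_2(v_j)-N_2(u+v_j)<2\epsilon$.

Pass to the limit along a subsequence, keeping the notation. Then $u$ and the $v_j$ lie in the unit ball of $N_1$, $\gamma_j=(\xi_j,\eta_j)$ with $|\xi_j|,|\eta_j|\le1$, and
\begin{equation}\label{eq:limit}
 \gamma_j(u)=\gamma_j(v_j)=1,\qquad\gamma_j(\bar v)\le0,\qquad N_2(u+v_j)=N_2(u)+N_2(v_j).
\end{equation}
If both components of $u$ were nonzero, all the $\gamma_j$ would coincide, giving $\gamma_j(\bar v)=1$. So, by symmetry, one can assume $u=(x,0)$ with $|x|=1$. Then $\xi_j=x$ and $v_j=(s_jx,t_j\eta_j)$, where $s_j,t_j\ge0$, $s_j+t_j=1$, and $|\eta_j|=1$ if $t_j>0$.

Write $\bar v=(\bar sx,\bar y)$. The inequalities in (\ref{eq:limit}) read $\bar s+\langle\eta_j,\bar y\rangle\le0$. Multiplying them by $\theta_jt_j$ and summing gives $|\bar y|^2\le0$. Thus $\bar y=0$, and then $\bar s=0$. Consequently $v_j=(0,\eta_j)$ whenever $\theta_j>0$, and $\sum_j\theta_j\eta_j=0$.

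For these indices the last equality in (\ref{eq:limit}) becomes $N_2(x,\eta_j)=2$. This means that $(x,\eta_j)=\pm(e_m,-e_n)$ for some $m,n$. The sign is determined by $x$, so it does not depend on $j$. Hence $0$ is a convex combination of at most $k+1$ of the vectors $e_n$, which is a contradiction.
\end{proof}

\section{Applications to covering mappings}\label{Sect:5}

Mappings that are both Lipschitz and covering are known in Banach space theory as Lipschitz quotients (see \cite{BJLPS99}). The linear ones have continuous right inverses, by the Bartle--Graves theorem \cite{BarGra52}. The following nonlinear counterpart involves no derivative or linear approximation, and no assumption on the range space.

\begin{corollary}[{\bf Nonlinear Bartle--Graves theorem}]\label{cor:BG}
Let $f:\X\to\Y$ be $\ell$-Lipschitz and $c$-covering, with $0<c\le\ell$ and $\ell\,\Gamma(\X)<2c$. Then there is a continuous $g:\X\times\Y\to\X$ such that
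$$
 f(g(x,y))=y,\qquad\|g(x,y)-x\|\le\frac{8\,\|f(x)-y\|}{2c-\ell\,\Gamma(\X)},\quad\forall(x,y)\in\X\times\Y.
$$
In particular, a continuous right inverse of $f$ passes through every point of $\X$, and every fibre of $f$ is a retract of $\X$. For $\X=L^q$, $2\le q<\infty$, these conclusions hold whenever $\ell<2^{1/q}c$, whereas for $\ell=2^{1/q}c$ a fibre may be disconnected.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} and Example \ref{ex:cov} to the equation $f(\cdot)-y=0$, with the parameter $p=(x,y)$ in the metric space $\X\times\Y$, $x_0(p)=x$ and $\psi(p)=\|f(x)-y\|$. Then $g(x,\cdot)$ is a right inverse with $g(x,f(x))=x$, and $g(\cdot,y)$ is a retraction onto $f^{-1}(y)$. For $L^q$ use Theorem \ref{thm:clark}.

For the last assertion, take $\alpha,\beta$ as in (\ref{eq:alphabeta}) with $d=2^{1/q}$. The function $|\alpha|-|\beta|$ is $2^{1/q}$-Lipschitz and, as in (\ref{eq:rays}), $1$-covering. Its fibre over $1$ contains $\pm u$ and misses the kernel of $\alpha$, so it is disconnected.
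\end{proof}

Maleva \cite{Male02} studied when a Lipschitz quotient between spaces of equal finite dimension is forced to be a homeomorphism by a small ratio $\ell/c$. Theorem \ref{thm:one} yields a criterion in which the dimension does not appear. It is not claimed to be sharp: for the Euclidean plane the optimal bound is $2$, by \cite{Male02}.

\begin{corollary}[{\bf Dimension-free invertibility}]
Let $\dim\X=\dim\Y<\infty$, and let $f:\X\to\Y$ be $\ell$-Lipschitz and $c$-covering, with $\ell J(\X)<2c$. Then $f$ is bijective and $f^{-1}$ is $(1/c)$-Lipschitz. For $\X=\ell^q_n$, $1<q<\infty$, it suffices that $\ell/c<2^{1/\max\{q,q'\}}$, whatever $n\ge2$ and the norm of $\Y$ are.
\end{corollary}

\begin{proof}
The covering property makes $f$ onto, and its fibres are connected by Theorem \ref{thm:one}. Let $f$ be differentiable at $x$. By the covering property the derivative is onto, hence invertible. So $x$ is isolated in its fibre, which must then be $\{x\}$.

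Suppose that $f(a)=f(b)$, and let $x$ be a point of differentiability. By the covering property at $b$, the fibre $\{x\}$ meets the ball with centre $b$ and radius $\|f(x)-f(a)\|/c$. Thus $\|x-b\|\le\ell\|x-a\|/c$. By Rademacher's theorem one can let $x\to a$, which gives $a=b$. The Lipschitz estimate for $f^{-1}$ now restates the covering property, and the last assertion follows from $(\mathfrak P_2)$.
\end{proof}

\end{document}
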